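# LOWER ERROR BOUNDS FOR THE OPTIMAL STATE IN DISCRETIZED PARABOLIC OPTIMIZATION PROBLEMS WITH STATE CONSTRAINTS POINTWISE IN TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** For heat equation control with box constraints and an integral state constraint imposed at every time, Meidner, Rannacher, and Vexler proved that the cG(1)dG(0) method converges with order $k^{1/2}+h$, up to logarithms. Their computations suggested order $k+h^2$ for the state. We show that no better exponents hold for the state, even for one fixed problem with smooth data, solution, and multipliers. We also show that their temporal factor $|\ln k|^{1/4}$ is necessary for continuous data, and that the correct spatial factor is $|\ln h|^{1/4}$ up to an iterated logarithm. The examples exist on every convex polygon or polyhedron. Time steps are uniform. The lower bounds require that $k/h^2$ be large, or that it be small and the mesh be quasi-uniform and made of simplices or rectangular boxes.

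**Key words.** optimal control, heat equation, state constraints, finite elements, lower error bounds, backward heat equation

**AMS subject classifications.** 49M25, 49J20, 65M15, 65M60

## 1. Introduction.

This paper studies how accurately the lowest-order space-time Galerkin method computes the optimal state of the problem

$$\text{Minimize }\ \frac12\int_0^T\!\!\int_\Omega (u-\hat u)^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Omega q^2\,dx\,dt, \tag{1.1a}$$

where the state $u$ and the control $q$ are coupled by

$$\partial_tu-\Delta u=f+q\ \text{ in }(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1.1b}$$

and are restricted by

$$q_a\le q\le q_b\ \text{ a.e.},\qquad \int_\Omega u(t,x)\omega(x)\,dx\le b\ \text{ for all }t\in[0,T]. \tag{1.1c}$$

Let $k$ be the time step, $h$ the mesh size, and $\|\cdot\|_I$ the space-time $L^2$ norm. Meidner, Rannacher, and Vexler [14, Theorem 6.1] proved that the continuous and discrete solutions satisfy

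$$\|\bar q-\bar q_\sigma\|_I+\|\bar u-\bar u_\sigma\|_I\le C\big\{k^{1/2}|\ln k|^{1/4}+h|\ln k|^{1/2}\big\}. \tag{1.2}$$

The discrete space approximates $\bar u$ with order $k+h^2$. This is also the order observed in [14, section 8], where the bound for the state is therefore suspected of being suboptimal.

The analysis has since been extended to semilinear equations by Ludovici, Neitzel, and Wollner [13] and to the Stokes system by Leykekhman, Vexler, and Wagner [12]. The latter authors obtain the same exponents and ask whether additional regularity can be turned into better estimates. For constraints pointwise in space and time, see Deckelnick and Hinze [6] and Christof and Vexler [4]. Dontchev and Hager [7] obtain first order for ordinary differential equations under an independence condition on the active constraints. Neitzel and Wollner [17] estimate the state error in elliptic problems by duality.

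The closest negative results known to us are the counterexamples of Christof and Meyer [3] to improved $L^p$ estimates for the obstacle problem, and the examples showing that the logarithm in elliptic maximum norm estimates is necessary; see Kopteva [11] and the references there. We know of no earlier lower bound for the state error in (1.1) beyond the approximation error.

Put $\rho:=k+h^2$ and $\ell:=\ln(1/\rho)$. We use uniform time steps. Our lower bounds hold for $T=3$, $\alpha=1$, $q_a=b=0$, $q_b=1$, and for all sufficiently fine discretizations satisfying Assumption 2 below. That assumption requires $1/k\in\mathbb N$ and either $k\ge\Theta h^2$, or $h^2\ge\Theta k$ on quasi-uniform meshes of simplices or boxes, with a fixed constant $\Theta$.

The first main result is a single problem with smooth data, solution, and multipliers for which

$$\|\bar u-\bar u_\sigma\|_I\ge\rho^{1/2}\exp(-C\ell^{3/4}). \tag{1.3}$$

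Thus smoothness alone does not give order $k^{1/2+\epsilon}$ or $h^{1+\epsilon}$ for any $\epsilon>0$. The second is a bounded family of continuous data, with a common Slater point and margin, over which

$$\sup\|\bar u-\bar u_\sigma\|_I\ge c\big\{k^{1/2}|\ln k|^{1/4}+h|\ln h|^{1/4}\big\}. \tag{1.4}$$

We complement it with the bound

$$\|\bar q-\bar q_\sigma\|_I+\|\bar u-\bar u_\sigma\|_I\le C\big\{k^{1/2}|\ln k|^{1/4}+h|\ln h|^{1/4}(\ln|\ln h|)^{1/2}\big\}, \tag{1.5}$$

which holds for all data admitted in [14] and does not need Assumption 2. The temporal term in (1.2) is therefore exactly sharp, for the state as well as for the control.

In both examples the lower control bound is active while the state constraint is active. The optimizer then gains linearly from cancelling the discretization error in the constraint, and it pays quadratically for doing so with controls that act earlier. For (1.3), this cancellation amounts to solving a backward heat equation with data of size $\rho$. It remains profitable until the correction has grown to almost $\rho^{1/2}$, much as noise is amplified in Tikhonov regularization of severely ill-posed problems [8].

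The proofs use several classical tools: the biorthogonal families of Fattorini and Russell [10], the bounded Riesz products of Salem and Zygmund [18], and the Rademacher–Menshov chaining argument. Letting different frequencies act on disjoint time scales is familiar from the failure of maximal regularity in the supremum norm; cf. Baillon [1].

Section 2 constructs problems with known solutions, and section 3 describes their discretization. Section 4 treats the state equation. The estimates (1.3)–(1.5) are proved in section 5.

## 2. Continuous problem.

Let $\Omega$ be a convex polygon or polyhedron, $I=(0,T)$, $H=L^2(\Omega)$, and $A=-\Delta$ with $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ in $H$, add the subscript $I$ in $L^2(I;H)$, and denote the norm of $L^\infty(I;H)$ by $\|\cdot\|_{\infty,2}$.

Let $Q_{\rm ad}$ be the set of controls with $q_a\le q\le q_b$, where the bounds are finite. Let $u(q)$ be the solution of (1.1b) and $J(q)$ the resulting cost, with $\alpha>0$. We set

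$$G(v):=(v,\omega),\qquad Sv(t):=\int_0^te^{-(t-s)A}v(s)\,ds,\qquad \langle g,\mu\rangle:=\int_{\bar I}g\,d\mu .$$

*Assumption 1.* We have $f\in L^\infty(I;H)$, $u_0\in D(A)$, $\hat u\in L^2(I;H)$, and $\omega\in H$. There are $\tilde q\in Q_{\rm ad}$ and $b_0>0$ with $G(u(\tilde q))\le b-b_0$ on $\bar I$.

These are the hypotheses of [14]. They give a unique solution $(\bar q,\bar u)$, and $\bar q\in L^2(I;H^1(\Omega))$ by [14, Remark 2.5].

### 2.1. Eigenfunctions and biorthogonal functions.

Fix an open ball $B\Subset\Omega$ and $0\ne\chi\in C_c^\infty(B)$. For large $\nu$, the functions $\psi_\nu:=\chi\cos(\nu x_1)$ satisfy

$$c\le\|\psi_\nu\|\le C,\qquad\|A\psi_\nu-\nu^2\psi_\nu\|\le C\nu. \tag{2.1}$$

Hence $A$ has an eigenvalue $\lambda$ with $|\sqrt\lambda-\nu|\le C$. Starting with the lowest eigenvalue $\lambda_1$ and its eigenfunction $\phi_1>0$, we can therefore *select* orthonormal eigenfunctions $\phi_j$ whose eigenvalues satisfy

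$$1\le\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}\le C\qquad(j\ge1). \tag{2.2}$$

On a bounded Lipschitz domain, the Dirichlet heat kernel is at most $Ct^{-m}\phi_1(x)\phi_1(y)$ for $0<t\le1$ and some $m$; see [5, section 4.6]. Taking $t=j^{-2}$ gives

$$|\phi_j|\le Cj^{2m}\phi_1. \tag{2.3}$$

We can thus define

$$\omega^*:=\sum_{j\ge1}\omega_j\phi_j,\qquad\omega_1:=1,\qquad\omega_j:=c_\omega e^{-j^{3/2}}\quad(j\ge2),$$

with $c_\omega>0$ so small that $|\omega^*-\phi_1|\le\phi_1/4$.

**LEMMA 2.1.** *There are $K\ge1$ and $p_j\in C_c^\infty(\mathbb R)$, supported in $(0,\frac34]$, such that for all $i,j\ge1$, $m\ge0$, and $s>0$,*

$$\int p_j(t)e^{-\lambda_it}\,dt=\delta_{ij},\qquad|p_j^{(m)}(s)|\le C_me^{Kj}e^{-1/s}.$$

*Proof.* Under the lower bound in (2.2), the exponentials $e^{-\lambda_it}$ have a biorthogonal family $\tilde p_j\in L^2(0,\frac12)$ with norms at most $Ce^{C\sqrt{\lambda_j}}$. This is [2, Theorem 2.1] after reversal of time.

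Take $0\le\eta\in C_c^\infty(\frac18,\frac14)$ with integral one, let $\eta_j(t)=j\eta(jt)$, and put

$$p_j:=(\tilde p_j*\eta_j)\Big/\int\eta_j(t)e^{-\lambda_jt}\,dt.$$

This family is biorthogonal, and the denominator is at least $e^{-\lambda_j/(4j)}\ge e^{-Cj}$. The support lies in $[\frac1{8j},\frac34]$, where $e^{-1/s}\ge e^{-8j}$. Since $j^{m+1}\le C_me^j$, the bounds follow. ∎

### 2.2. Problems with prescribed solution.

In all examples, $T=3$, $\alpha=1$, $q_a=b=0$, and $q_b=1$. Define

$$\beta(t):=c_\beta\operatorname{sgn}(t-1)(3-t)e^{-1/|t-1|},\qquad\bar q:=\max\{-\beta,0\}\,\phi_1,$$

with $c_\beta>0$ so small that $\bar q\le\frac12$. This control is smooth, positive for $t<1$, and zero for $t\ge1$.

Suppose that $\omega$ and $\bar u\in C^1(\bar I;H)\cap C(\bar I;D(A))$ satisfy

$$|\omega-\phi_1|\le\tfrac12\phi_1,\qquad G(\bar u)<0\text{ on }[0,2),\qquad G(\bar u)=0\text{ on }[2,3]. \tag{2.4}$$

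Set $f:=\partial_t\bar u+A\bar u-\bar q$ and $u_0:=\bar u(0)$. We choose the multiplier, the adjoint state, and the target in one of two ways.

**(S)** The measure $\mu$ has density $\mu(t)=e^{-1/(t-2)}$ for $t>2$ and zero otherwise, and

$$\bar z:=\beta\phi_1,\qquad\hat u:=\bar u+(\beta'-\lambda_1\beta)\phi_1+\mu(t)\omega.$$

**(D)** The measure $\mu$ is the unit mass at $t=2$. With a smooth $\vartheta\ge0$ that equals $0$ for $t\le1$ and $1$ for $t\ge\frac32$,

$$\bar z:=\beta\phi_1+1_{\{t<2\}}\vartheta e^{-(2-t)A}\omega,\qquad\hat u:=\bar u+(\beta'-\lambda_1\beta)\phi_1+1_{\{t<2\}}\vartheta'e^{-(2-t)A}\omega.$$

In both cases, $\zeta:=\bar q+\bar z$ vanishes for $t\le1$ and satisfies $\zeta\ge\beta\phi_1$ for $t>1$.

**LEMMA 2.2.** *These problems satisfy Assumption 1 with $\tilde q=0$, and their solution is $(\bar q,\bar u)$. For $v\in L^2(I;H)$ and $1<s\le t<3$,*

$$J'(\bar q)v=(\zeta,v)_I-\langle G(Sv),\mu\rangle, \tag{2.5}$$

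$$\big|G(Sv)(t)-(Sv(s),e^{-(t-s)A}\omega)\big|\le\frac{2(\zeta,|v|)_I}{\min_{[s,t]}\beta}. \tag{2.6}$$

*Proof.* Since $G(S\bar q)>0$ for $t>0$, the zero control is a Slater point. By construction, $-\partial_t\bar z+A\bar z=\bar u-\hat u+\omega\mu$ and $\bar z(3)=0$, which gives (2.5).

If $q$ is feasible, then $v=q-\bar q$ is nonnegative for $t>1$, and $G(Sv)\le0$ on $[2,3]$. Thus $J'(\bar q)v\ge0$, and $\bar q$ is optimal.

The difference in (2.6) equals $\int_s^t(v(r),e^{-(t-r)A}\omega)\,dr$, and $0\le e^{-(t-r)A}\omega\le2\phi_1$ by the maximum principle. ∎

## 3. Discretization.

Let $T/k\in\mathbb N$, $t_m=mk$, and $I_m=(t_{m-1},t_m]$. Let $V_h\subset H_0^1(\Omega)$ consist of bilinear or trilinear elements as in [14], or of linear elements on simplices, on shape-regular meshes. The Ritz projection satisfies

$$\|v-R_hv\|+h\|\nabla(v-R_hv)\|\le Ch^2\|Av\|.$$

We denote the $L^2$ projection by $P_h$ and the Galerkin version of $A$ by $A_h$. All estimates are meant for sufficiently small $\rho$, and $c,C>0$ are independent of the discretization $\sigma$.

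For a source $g$ and an initial value $U_0\in H$, the cG(1)dG(0) solution equals $U_m\in V_h$ on $I_m$, where

$$(U_m-U_{m-1},\varphi)+k(\nabla U_m,\nabla\varphi)=\int_{I_m}(g,\varphi)\,dt\qquad\forall\varphi\in V_h. \tag{3.1}$$

This defines the discrete counterparts $u_\sigma(q)$, $S_\sigma$, and $J_\sigma$. The discrete semigroup $E_\sigma(t):=(1+kA_h)^{-m}P_h$, $t\in I_m$, is self-adjoint. For a function $w$, the *Galerkin error* $\mathcal Ew$ is the solution of (3.1) with $g=\partial_tw+Aw$ and $U_0=w(0)$, minus $w$.

Let $Q_\sigma$ be the space of functions that are constant on each space-time cell, and let $\pi_\sigma$ be the $L^2$ projection onto it. The pair $(\bar q_\sigma,\bar u_\sigma)$ solves

$$\text{Minimize }J_\sigma(q)\text{ over }q\in Q_\sigma\cap Q_{\rm ad}\text{ with }G(u_\sigma(q))(t_m)\le b\text{ for all }m\ge1. \tag{3.2}$$

**LEMMA 3.1.** *Whenever the right-hand sides are finite,*

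$$\|\mathcal Ew\|_I\le C\rho\{\|\partial_tw+Aw\|_I+\|\nabla w(0)\|\}, \tag{3.3}$$

$$\|\mathcal Ew\|_{\infty,2}\le C\rho\|w\|_{W^{1,\infty}(I;D(A))},\qquad\|E_\sigma(t)\psi-e^{-tA}\psi\|\le C\rho\|A^2\psi\|, \tag{3.4}$$

$$\|S_\sigma(v-\pi_\sigma v)\|_{\infty,2}\le C\min\{h\|v\|_I,\,h^2\|\nabla v\|_I\}, \tag{3.5}$$

$$|G(S_\sigma v-Sv)(t_m)|\le C\rho\|\nabla\omega\|\,\|v\|_I\qquad(\omega\in H_0^1(\Omega)). \tag{3.6}$$

*Proof.* Estimate (3.3) is proved in [15, sections 4 and 5].

For (3.4) we use Wheeler's splitting [19]. The differences $U_m-R_hw(t_m)$ solve (3.1) with initial value $(1-R_h)w(0)$ and source $(1-R_h)\partial_tw+A(w-w(t_m))$ on $I_m$. Both are bounded in $H$ by the stated right-hand side. The second bound is the case $w=e^{-tA}\psi$.

The scheme sees only time averages of $g$. In (3.5) we may therefore replace $\pi_\sigma$ by the spatial cell average $\pi_h$. The energy estimate and $\|v-\pi_hv\|_{H^{-1}}\le Ch\|v-\pi_hv\|$ then give the claim.

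The expression in (3.6) equals $\int_0^{t_m}(v(t),\mathcal Ey(t_m-t))\,dt$ with $y=e^{-tA}\omega$, so (3.3) applies. ∎

The next assumption is needed only for the lower bounds. The constant $\Theta$ is fixed in Lemma 4.4 and depends only on $\Omega$ and the mesh regularity constants.

*Assumption 2.* We have $1/k\in\mathbb N$, and one of the following holds:

(a) $k\ge\Theta h^2$;

(b) $h^2\ge\Theta k$, the meshes are quasi-uniform, and their cells are simplices or rectangular boxes.

## 4. Discretization error for the state equation.

### 4.1. An upper bound for bounded sources.

We first reduce the spatial logarithm of [14, Corollary 5.11].

**LEMMA 4.1.** *For $y\in H$, the function $e(t):=e^{-tA}y-e^{-tA_h}P_hy$ satisfies*

$$\int_0^\infty\|e(t)\|\,dt\le Ch^2|\ln h|^{1/2}\ln|\ln h|\;\|y\|.$$

*Proof.* Let $\|y\|=1$, $\mathcal T=A^{-1}$, $\mathcal T_h=A_h^{-1}P_h$, and $\mathcal D=\mathcal T-\mathcal T_h$. Then $\|\mathcal D\|\le Ch^2$. Put

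$$F=(1+z\mathcal T)^{-1},\qquad Z=z\mathcal T(1+z\mathcal T)^{-2},$$

and define $F_h,Z_h$ in the same way. These operators are uniformly bounded in the sector $|\arg z|\le3\pi/4$, whose boundary we call $\Gamma$. The Laplace transform of $e$ is

$$\hat e(z)=(z+A)^{-1}y-(z+A_h)^{-1}P_hy=F\mathcal DF_hy.$$

The two representations show that $\|\hat e'(z)\|\le C\min\{|z|^{-2},h^2\}$ in the sector.

(i) We integrate by parts in the inversion formula and use $\int_\Gamma(1+zt)^{-1}\hat e'(z)\,dz=0$, which follows from Cauchy's theorem. This gives

$$te(t)=-\frac1{2\pi i}\int_\Gamma\{e^{zt}-(1+zt)^{-1}\}\,\hat e'(z)\,dz.$$

The expression in braces is bounded by $C\min\{|zt|,|zt|^{-1}\}$. Hence

$$\int_0^\infty\|e\|\,dt\le C\int_\Gamma\|\hat e'\|\,|dz|.$$

Let $N=2^p$ be the least power of two with $2^N\ge h^{-2}$. The parts $|z|\le1$ and $|z|\ge2^N$ contribute $O(h^2)$. On either ray of $\Gamma$, let $r=|z|$, and let $\|\cdot\|_\Gamma$ be the norm of $L^2((1,2^N),dr/r;H)$. By the Cauchy–Schwarz inequality, it remains to prove $\|z\hat e'\|_\Gamma\le Ch^2p$.

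(ii) With $x(r):=F_hy$, we have

$$z\hat e'=-Z\mathcal Dx-F\mathcal DZ_hy,\qquad rx'(r)=-Z_hy.$$

For fixed $v\in H$, the spectral theorem gives

$$\|Zv\|_\Gamma+\|Z_hv\|_\Gamma\le C\|v\|. \tag{4.1}$$

This settles the term $F\mathcal DZ_hy$. The scalar function $(1+zs)^{-1}$ has bounded variation along the ray, uniformly in $s\ge0$. Therefore

$$\sum_i\|x(r_{i+1})-x(r_i)\|^2\le C\quad\text{for every increasing sequence }(r_i). \tag{4.2}$$

Write $x_j=x(2^j)$. For $0\le l\le p$, let $x^l(r):=x_{2^l\lfloor j/2^l\rfloor}$ on $[2^j,2^{j+1})$, $0\le j<N$. Then $\|x-x^0\|_\Gamma\le C\|Z_hy\|_\Gamma\le C$, and $x^p=x_0$ is constant. Every nonzero value of $x^l-x^{l+1}$ is one of the increments $x_{(i+1)2^l}-x_{i2^l}$. Applying (4.1) to each increment and then using (4.2), we obtain

$$\|Z\mathcal D(x^l-x^{l+1})\|_\Gamma^2\le Ch^4\sum_i\|x_{(i+1)2^l}-x_{i2^l}\|^2\le Ch^4.$$

Summation over $l$ gives $\|Z\mathcal Dx\|_\Gamma\le Ch^2p$. ∎

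**THEOREM 4.2.** *With $\varepsilon_\sigma:=k|\ln k|^{1/2}+h^2|\ln h|^{1/2}\ln|\ln h|\le C\rho\ell$,*

$$\|\mathcal Ew\|_{\infty,2}\le C\varepsilon_\sigma\{\|\partial_tw+Aw\|_{\infty,2}+\|Aw(0)\|\}.$$

*Proof.* By (3.4), applied to the constant function $w(0)$, we may assume $w(0)=0$. Let $g=\partial_tw+Aw$. The solution $w_k$ discretized in time only satisfies $\|w-w_k\|_{\infty,2}\le Ck|\ln k|^{1/2}\|g\|_{\infty,2}$ by [14, Corollary 5.5].

Tested with $y\in H$, the remaining spatial error at any node is at most $\|g\|_{\infty,2}\sum_{n\ge1}k\|y_n\|$, where

$$y_n:=(1+kA)^{-n}y-(1+kA_h)^{-n}P_hy=\frac1k\int_0^\infty e^{-t/k}\frac{(t/k)^{n-1}}{(n-1)!}\,e(t)\,dt.$$

The Poisson weights sum to one, so Lemma 4.1 finishes the proof. ∎

### 4.2. The leading error term.

Define

$$a_h(v,\psi):=(\nabla(v-R_hv),\nabla(\psi-R_h\psi)),\qquad d_\lambda(v,\psi):=\tfrac12k\lambda^2(v,\psi)-a_h(v,\psi).$$

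Then $|a_h(v,\psi)|\le Ch^2\|Av\|\|A\psi\|$. In the next two lemmas, $\psi\in D(A)$ satisfies

$$\|\psi\|=1,\qquad\|A\psi-\lambda\psi\|\le\delta\lambda,\qquad\lambda\ge1,\quad0\le\delta\le1.$$

**LEMMA 4.3.** *For $w\in C^2(\bar I;H)\cap C(\bar I;D(A))$,*

$$(\mathcal Ew(t_m),\psi)=-\int_0^{t_m}e^{-\lambda(t_m-t)}\Big\{\frac{k\lambda}2(\partial_tw,\psi)+a_h(w,\psi)\Big\}dt+R, \tag{4.3}$$

*where*

$$|R|\le C(\delta+h^2\lambda)\|\mathcal Ew\|_{\infty,2}+C\rho^2\lambda\int_I\{\|\partial_t^2w\|+\lambda\|\partial_tw\|+\lambda\|Aw\|\}\,dt.$$

*If $(w,\psi)$ vanishes at $0$ and $t_m$, the main term equals $\int_0^{t_m}e^{-\lambda(t_m-t)}d_\lambda(w,\psi)\,dt$.*

*Proof.* Let $e=\mathcal Ew$ and $y_i=(e(t_i),R_h\psi)$, so that $y_0=0$. We test the error equation with $R_h\psi$ and use $(\nabla e,\nabla R_h\psi)=(e,A\psi)+a_h(w,\psi)$. This gives

$$\begin{aligned}(1+k\lambda)y_i-y_{i-1}=&-\int_{I_i}\{\lambda(w(t_i)-w,\psi)+a_h(w,\psi)\}\,dt\\&-\int_{I_i}\{(e,A\psi-\lambda\psi)+\lambda(e(t_i),\psi-R_h\psi)\}\,dt.\end{aligned}$$

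Thus $y_m$ is the sum of the right-hand sides with weights $(1+k\lambda)^{-(m-i+1)}$. These weights sum to at most $(k\lambda)^{-1}$. The second line and the difference $(e(t_m),\psi)-y_m$ therefore account for the first part of $R$.

In the first line, we replace $\int_{I_i}(w(t_i)-w)\,dt$ by $\frac k2\int_{I_i}\partial_tw\,dt$, with error at most $k^2\int_{I_i}\|\partial_t^2w\|\,dt$. We also replace the weight by $e^{-\lambda(t_m-t)}$, $t\in I_i$. This changes it by at most $2k\lambda$, because $0\le(1+x)^{-n}-e^{-nx}\le x$ for $x\ge0$. These replacements give the second part of $R$. The last assertion follows by integration by parts. ∎

**LEMMA 4.4.** *There are $\Theta,c,\delta_0>0$ such that Assumption 2 and $\delta+h^2\lambda\le\delta_0$ imply $|d_\lambda(\psi,\psi)|\ge c\rho\lambda^2$.*

*Proof.* Case (a) follows from $a_h(\psi,\psi)\le Ch^2\lambda^2$. In case (b), it suffices to prove $a_h(\psi,\psi)\ge ch^2\lambda^2$.

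On each cell $\mathcal C$, choose $\eta_{\mathcal C}\in C_c^\infty(\mathcal C)$ with mean one, $0\le\eta_{\mathcal C}\le C$, and $|\nabla\eta_{\mathcal C}|\le C/h$. Let $\mathcal Mv$ be the cellwise mean of $v\eta_{\mathcal C}$. Then $\|\mathcal Mv\|\le C\|v\|$ and $\|v-\mathcal Mv\|\le Ch\|\nabla v\|$. Since $R_h\psi$ is harmonic on each cell, integration by parts gives

$$Ch^{-1}a_h(\psi,\psi)^{1/2}\ge\|\mathcal MA\psi\|\ge\lambda(1-Ch\sqrt\lambda-C\delta)\ge\lambda/2.\qquad∎$$

### 4.3. Accumulation of the error over many scales.

Let $T=3$ and $\|w\|_*:=\|\partial_tw\|_{L^\infty(I\times\Omega)}+\|\Delta w\|_{L^\infty(I\times\Omega)}$.

**LEMMA 4.5.** *Let Assumption 2 hold, and let $t^\dagger\in[2,3]$ be a node. There are $\xi\in C_c^\infty(B)$ and $w\in C_c^\infty((t^\dagger-\rho^{1/2},t^\dagger)\times B)$ with*

$$\|\xi\|_{L^\infty}\le1,\qquad\|\nabla\xi\|\le\rho^{-1/2},\qquad\|w\|_*\le1,\qquad(\mathcal Ew(t^\dagger),\xi)\ge c\rho\ell^{1/2}.$$

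*Proof.* Let $\nu$ run through the powers of two in $[\rho^{-3/10},\rho^{-2/5}]$. Their number $N$ is at least $c\ell$. Fix a nonnegative $g\in C_c^\infty(1,2)$, $g\ne0$, and put

$$w_\nu:=\pm\nu^{-2}g(\nu^2(t^\dagger-t))\,\psi_\nu.$$

These functions have disjoint supports in the required set, and $\|w_\nu\|_*\le C$.

By (2.1), Lemma 4.3 applies to $\psi_\nu/\|\psi_\nu\|$ with $\lambda=\nu^2$ and $\delta=C/\nu$. Theorem 4.2 gives $\|\mathcal Ew_\nu\|_{\infty,2}\le C\rho\ell$, and hence

$$(\mathcal Ew_\nu(t^\dagger),\psi_\nu)=\pm\nu^{-4}d_{\nu^2}(\psi_\nu,\psi_\nu)\int e^{-s}g(s)\,ds+O(\rho^{6/5}\ell).$$

By Lemma 4.4, we can choose each sign so that this quantity is at least $c\rho$.

With independent, uniformly distributed signs $s_\nu$, set

$$w:=\sum_\nu s_\nu w_\nu,\qquad\xi:=\chi\,\operatorname{Im}\prod_\nu\big(1+iN^{-1/2}s_\nu\cos(\nu x_1)\big).$$

Every subproduct has modulus at most $(1+1/N)^{N/2}\le\sqrt e$. Therefore $|\xi|\le C$ and $|\nabla\xi|\le C\rho^{-2/5}$. Also $\|w\|_*\le C$. The expectation of $s_\nu\xi$ is $N^{-1/2}\psi_\nu$, so the expectation of $(\mathcal Ew(t^\dagger),\xi)$ is at least $c\rho N^{1/2}$. We pick signs attaining this bound and divide $w$ and $\xi$ by a constant. ∎

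## 5. Error bounds for the optimal control problem.

We now state the main results. The first two use the parameters of section 2.2.

**THEOREM 5.1.** *There are data satisfying Assumption 1, with $\omega>0$, that have the following properties. For every $m$, we have $\omega,u_0\in D(A^m)$ and $f,\hat u,\bar q,\bar u,\bar z\in C^\infty(\bar I;D(A^m))$. The state constraint has a multiplier with a $C^\infty$ density. Every sufficiently fine discretization satisfying Assumption 2 gives*

$$\|\bar u-\bar u_\sigma\|_I\ge\rho^{1/2}\exp(-C\ell^{3/4}).$$

**THEOREM 5.2.** *There is a family of problems with uniformly bounded continuous data $f,\hat u,\omega$, with $u_0$ bounded in $D(A)$, and with common $\tilde q$, $b_0$, and $\bar q$, for which the following hold.*

(a) *For every sufficiently fine discretization satisfying Assumption 2, some member has $\|\bar u-\bar u_\sigma\|_I\ge c\rho^{1/2}\ell^{1/4}$.*

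(b) *Let $\sigma_i$ satisfy Assumption 2 with $\rho_i\to0$, and let $0<\epsilon_i\to0$. Then some fixed member has $\|\bar u-\bar u_{\sigma_i}\|_I>\epsilon_i\rho_i^{1/2}\ell_i^{1/4}$ for infinitely many $i$.*

**THEOREM 5.3.** *Under Assumption 1, estimate (1.5) holds for sufficiently small $\rho$. The constant depends on $f,u_0,\hat u,\omega$ only through bounds for their norms, $1/b_0$, and $\|\nabla\bar q\|_I$.*

Since $\rho^{1/2}\ell^{1/4}$ is comparable to $k^{1/2}|\ln k|^{1/4}+h|\ln h|^{1/4}$, Theorem 5.2(a) is (1.4). The lower bounds carry over to the control, because $\|\bar u-\bar u_\sigma\|_I\le C\|\bar q-\bar q_\sigma\|_I+C\rho$. In particular, for $1/k\in\mathbb N$ and $k\ge h^2\ln|\ln h|$, the worst errors of both variables over the family have exact order $k^{1/2}|\ln k|^{1/4}$.

### 5.1. A comparison lemma.

Consider a problem from section 2.2 with $1/k\in\mathbb N$. Put $\bar v:=\bar q_\sigma-\pi_\sigma\bar q$ and

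$$U:=u_\sigma(\pi_\sigma\bar q)=\bar u+\mathcal E\bar u+S_\sigma(\pi_\sigma\bar q-\bar q). \tag{5.1}$$

Then $\bar u_\sigma=U+S_\sigma\bar v$. By (3.3), (3.5), and $|\bar v|\le1$,

$$\|U-\bar u\|_I\le C\rho,\qquad\|\bar u-\bar u_\sigma\|_I\ge\|S\bar v\|_I-C\rho. \tag{5.2}$$

It therefore suffices to bound $S\bar v$ from below. The next lemma shows that if a small correction nearly restores complementarity, then the discrete optimizer must nearly restore it too.

**LEMMA 5.4.** *Let $\eta\ge\rho$ satisfy $|\langle G(S_\sigma g-Sg),\mu\rangle|\le\eta\|g\|_I$ for all $g$. Suppose that $v\in Q_\sigma$ vanishes for $t>1$ and that $\pi_\sigma\bar q+v$ is feasible for (3.2). Then*

$$(\zeta,|\bar v|)_I+\langle|G(\bar u_\sigma)|,\mu\rangle+\tfrac14\|\bar v\|_I^2\le\langle|G(U+S_\sigma v)|,\mu\rangle+C\{\|v\|_I^2+\eta^2\}.$$

*Here and in (5.2), $C$ is uniform for bounded $\|f\|_I$, $\|\hat u\|_I$, and $\|\nabla u_0\|$.*

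*Proof.* For $g\in Q_\sigma$,

$$J_\sigma(\pi_\sigma\bar q+g)-J_\sigma(\pi_\sigma\bar q)=(\bar q,g)_I+(U-\hat u,S_\sigma g)_I+\tfrac12\|g\|_I^2+\tfrac12\|S_\sigma g\|_I^2.$$

By (5.2), (3.3), and (2.5), the linear part equals

$$(\zeta,g)_I-\langle G(S_\sigma g),\mu\rangle+O(\eta\|g\|_I).$$

The cost for $g=\bar v$ does not exceed that for $g=v$. Subtract $\langle G(U),\mu\rangle$ from both sides of this inequality. Both discrete states satisfy $G\le0$. Moreover, $(\zeta,v)_I=0$, and $\bar v=\bar q_\sigma\ge0$ for $t>1$. Young's inequality now gives the claim. ∎

### 5.2. The lower bound for smooth data.

*Proof of Theorem 5.1.* Let $K$ and $p_j$ be as in Lemma 2.1. Put $\gamma(t):=\exp(-K^2/(2-t))$ for $t<2$ and $\gamma(t):=0$ otherwise. We use construction (S) with $\omega=\omega^*$ and

$$\bar u(t):=-\gamma(t)\phi_1+\sum_{j\ge2}e^{-2Kj}p_j(2-t)(\phi_j-\omega_j\phi_1).$$

The series converges in $C^m(\bar I;D(A^m))$ for every $m$. Since $G(\bar u)=-\gamma$, condition (2.4) holds, and the regularity assertions follow. The function $\bar u$ vanishes for $t\ge2$, and

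$$\|A\bar u(t)\|+\|A\partial_t\bar u(t)\|\le Ce^{-1/(2(2-t))}\qquad(t<2).$$

Let $N$ be the largest integer with $\lambda_N+N^{3/2}\le\ell/2$, and put

$$n:=N-\lceil(3K+2)\sqrt N\rceil,\qquad\tau:=\rho Ne^{-N^{3/2}}.$$

By (2.2), both $n$ and $N$ are comparable to $\ell^{1/2}$, and

$$\lambda_n\ge\ell/2-CN^{3/2},\qquad N^{3/2}-n^{3/2}\ge(3K+2)N. \tag{5.3}$$

Note that every fixed positive power of $\rho$ is $o(e^{-CN^{3/2}})$ for every $C$.

(i) *The error in the constraint.* Let $t_*$ be the last node with $s_*:=2-t_*\ge4K^2/\ell$. Then $s_*\le5K^2/\ell$. With $\theta:=1/(10K^2)$, we have

$$\gamma\ge\rho^{1/4}\text{ on }[0,t_*],\qquad\|\bar u\|_{W^{1,\infty}(t_*,3;D(A))}\le C\rho^\theta,\qquad\lambda_Ns_*\le C. \tag{5.4}$$

By (5.1), (3.4), and (3.5), $\|U-\bar u\|_{\infty,2}\le C\rho$. Set $e_*:=(U-\bar u)(t_*)$ and $c_j:=(e_*,\phi_j)$, so that $|c_j|\le C\rho$.

For $t>t_*$, the difference $U-\bar u$ is the sum of $E_\sigma(t-t_*)e_*$ and the Galerkin error of $\bar u$ for the scheme restarted at $t_*$. The latter is $O(\rho^{1+\theta})$ by (3.4) and (5.4). Moving $E_\sigma$ onto $\omega$ and using (3.4) again gives, uniformly for $t_*<t\le3$,

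$$G(U)(t)=-\gamma(t)+\sum_{j\ge1}\omega_jc_je^{-\lambda_j(t-t_*)}+O(\rho^{1+\theta}). \tag{5.5}$$

(ii) *The coefficient $c_n$.* We claim that

$$|c_n|\ge\rho e^{-2Kn}. \tag{5.6}$$

The last term of (5.1) is $O(\rho)$ at $t=1$ and evolves without a source afterwards. By (3.4), it contributes at most $C\rho(e^{-\lambda_n/2}+\rho\lambda_n^2)=o(\rho e^{-2Kn})$ to $c_n$.

To $\mathcal E\bar u$ we apply Lemma 4.3 with $\psi=\phi_n$ and $\delta=0$. The remainder is $O(\rho^2\ell^2)$. By (5.4), extending the integral in (4.3) from $(0,t_*)$ to $(0,2)$ changes it by $O(\rho^{1+\theta}\ell)$. Since $(\bar u,\phi_n)$ vanishes at $0$ and $2$, integration by parts gives

$$c_n=e^{\lambda_ns_*}\int_0^2e^{-\lambda_n(2-t)}d_{\lambda_n}(\bar u,\phi_n)\,dt+o(\rho e^{-2Kn}).$$

By biorthogonality, the integral equals

$$e^{-2Kn}d_{\lambda_n}(\phi_n,\phi_n)+\Big\{\omega_ne^{-2Kn}+\int_0^2e^{-K^2/s-\lambda_ns}\,ds\Big\}a_h(\phi_1,\phi_n).$$

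The expression in braces is at most $Ce^{-2Kn}$, because $K^2/s+\lambda_ns\ge2K\sqrt{\lambda_n}\ge2K(n-1)$. Moreover, $|a_h(\phi_1,\phi_n)|\le C\rho\lambda_n$, whereas $|d_{\lambda_n}(\phi_n,\phi_n)|\ge c\rho\lambda_n^2$ by Lemma 4.4. As $\lambda_n\to\infty$, this proves (5.6).

(iii) *A feasible correction.* Let $v=\sum_{j\le N}a_j\phi_j$ for $1-2/N<t<1-1/N$, and let $v=0$ otherwise. The numbers $a_j$ are determined by

$$Sv(t_*)=-\sum_{j\le N}c_j\phi_j-\tau\phi_1.$$

They satisfy

$$|a_j|\le C\rho Ne^{\lambda_N(1+2/N)}\le\rho^{1/2}e^{-N^{3/2}+CN}.$$

Together with (2.2) and (2.3), this gives $|v|\le\tau^{1/2}\phi_1$ and $\|\nabla v\|_{\infty,2}\le\tau^{1/2}$. Since $\bar q\ge ce^{-N}\phi_1$ on the support of $v$, both $\bar q+v$ and its projection belong to $Q_{\rm ad}$. Theorem 4.2 and (3.5) yield

$$\|S_\sigma\pi_\sigma v-Sv\|_{\infty,2}\le C\rho\ell\tau^{1/2}=o(\tau).$$

On $(0,t_*]$ we obtain $G(U+S_\sigma\pi_\sigma v)\le-\rho^{1/4}+C\rho^{1/2}<0$. On $(t_*,3]$, the first $N$ terms of the series in (5.5) are cancelled. The remaining terms sum to $O(\rho e^{-N^{3/2}})=o(\tau)$. Thus, uniformly on this interval,

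$$G(U+S_\sigma\pi_\sigma v)=-\gamma-\tau e^{-\lambda_1(t-t_*)}+o(\tau)<0.$$

Hence $\pi_\sigma(\bar q+v)$ is feasible. By (3.3), Lemma 5.4 applies with $\eta=C\rho$. Since $\gamma=0$ on the support of $\mu$, it gives

$$(\zeta,|\bar v|)_I+\langle|G(\bar u_\sigma)|,\mu\rangle+\|\bar v\|_I^2\le C\tau. \tag{5.7}$$

(iv) *The optimizer must also cancel the $n$th term.* Fix $s\in[1+1/N,1+2/N]$. Then $\beta\ge ce^{-N}$ on $[s,\frac{11}4]$. We insert (5.5), (3.3), and (2.6) into $G(\bar u_\sigma)=G(U)+G(S_\sigma\bar v)$. For $2<t<\frac{11}4$, this gives

$$G(\bar u_\sigma)(t)=\sum_{j\ge1}\omega_j\big\{c_je^{-\lambda_js_*}+e^{-\lambda_j(2-s)}(S\bar v(s),\phi_j)\big\}e^{-\lambda_j(t-2)}+R_s(t).$$

By (5.7), the remainder satisfies

$$\|R_s\|_{L^1(2,11/4)}\le C\{\rho^{1+\theta}+\rho\tau^{1/2}+e^N\tau\}\le Ce^N\tau.$$

We multiply by $p_n(t-2)$ and integrate. Lemma 2.1 gives $|p_n(t-2)|\le Ce^{KN}\mu(t)$, so (5.7) controls the left-hand side. Using (5.3), we arrive at

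$$\big|c_ne^{-\lambda_ns_*}+e^{-\lambda_n(2-s)}(S\bar v(s),\phi_n)\big|\le Ce^{(K+1)N}\frac\tau{\omega_n}\le C\rho Ne^{-(2K+1)N}.$$

By (5.4) and (5.6), the right-hand side is at most $\frac12|c_n|e^{-\lambda_ns_*}$. Therefore

$$\|S\bar v(s)\|\ge c\rho e^{-2Kn}e^{\lambda_n(1-2/N)}\ge\rho^{1/2}e^{-CN^{3/2}}.$$

This holds on an interval of length $1/N$. Since $N^{3/2}\le C\ell^{3/4}$, the theorem follows from (5.2). ∎

### 5.3. The lower bound with the logarithmic factor.

Let $\mathcal X$ be the completion of

$$\mathcal X_0:=C_c^\infty(B)\times C_c^\infty((2,3)\times B)$$

in the norm $\max\{\|\xi\|_{L^\infty},\|w\|_*\}$. Let $\mathcal B\subset\mathcal X$ be an open ball about zero, so small that $|\xi|\le\phi_1/4$ and $\|\xi\|\le\omega_2/2$ for $(\xi,w)\in\mathcal B$.

To each point of $\mathcal B$ we associate construction (D) with

$$\omega:=\omega^*+\xi,\qquad\bar u:=w-\frac{(2-t)_+^2+G(w)}{G(\phi_1)}\,\phi_1.$$

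Then $G(\bar u)=-(2-t)_+^2$, so (2.4) holds. We also have $G(\phi_1)\ge\frac12$ and $G(\phi_2)\ge\omega_2/2$. The formulas of section 2.2 show that the data are continuous and uniformly bounded and that $\tilde q=0$ has a uniform Slater margin. This is the family in Theorem 5.2.

**LEMMA 5.5.** *Let $(\xi^0,w^0)\in\mathcal X_0$, and suppose that the closed ball of radius $\theta>0$ about it lies in $\mathcal B$. There is $c>0$ such that, for every sufficiently fine $\sigma$ satisfying Assumption 2, some point of this ball gives*

$$\|\bar u-\bar u_\sigma\|_I\ge c\,r_\sigma,\qquad r_\sigma:=\rho^{1/2}\ell^{1/4}.$$

*Proof.* Put $a:=\kappa r_\sigma$, where the small constant $\kappa>0$ is fixed at the end. The constants $C$ below do not depend on $\kappa$, although the required fineness does. Note that $\rho=o(a^2)$.

(i) *Choice of the data.* Take a node $t^\dagger\in[2+2r_\sigma,2+3r_\sigma]$ and the pair $(\xi^1,w^1)$ from Lemma 4.5. After changing the sign of both components if necessary, we have $(\mathcal Ew^1(t^\dagger),\omega^*+\xi^0)\ge0$. With $\xi:=\xi^0+\theta\xi^1$, it follows that $G(\mathcal Ew^1)(t^\dagger)\ge c\theta r_\sigma^2$. Hence

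$$M:=\max_{t_m>2}\frac{G(\mathcal Ew^1)(t_m)}{t_m-2}\ge c\theta r_\sigma.$$

Let $t'$ be a node attaining the maximum. Since $w^1=0$ for $t\le2+r_\sigma$, we have $t'\ge2+r_\sigma$. Theorem 4.2 gives $M(t'-2)\le C\rho\ell$, and so $t'\le\frac{11}4$. Set $w:=w^0+(a/M)w^1$. For $\kappa\le c\theta^2$, the point $(\xi,w)$ lies in the given ball.

The function $\bar u-(a/M)w^1$ is bounded in $W^{1,\infty}(I;D(A))$ independently of $\sigma$. Thus (5.1), (3.4), and (3.5) give

$$G(U)(t_m)=-(2-t_m)_+^2+(a/M)G(\mathcal Ew^1)(t_m)+O(\rho).$$

Consequently,

$$G(U)(t_m)\le-(2-t_m)_+^2+a(t_m-2)_++C\rho, \tag{5.8}$$

$$|G(U)(2)|\le C\rho,\qquad G(U)(t')\ge a(t'-2)-C\rho. \tag{5.9}$$

(ii) *A feasible correction.* Let $v=1_{(0,1/2)}(t)(a_1\phi_1+a_2\phi_2)$ be determined by

$$G(Sv)(t)=-L_1a\big(e^{-\lambda_1(t-2)}-e^{-\lambda_2(t-2)}\big)-L_2a^2e^{-\lambda_1(t-2)}\qquad(t\ge\tfrac12).$$

Choose the constant $L_1$ so that the first term is at most $-a(t-2)$ on $[2,3]$. On $[\frac12,2]$, this term is at most $Ca(2-t)\le(2-t)^2+Ca^2$. By (5.8), we can then choose the constant $L_2$ so that

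$$G(U+Sv)(t_m)\le-a^2+C\rho\qquad(t_m\ge\tfrac12).$$

Since $|a_1|+|a_2|\le Ca$, the same inequality holds at the earlier nodes, and $\bar q+v\in Q_{\rm ad}$. By (3.4) and (3.5), $\|S_\sigma\pi_\sigma v-Sv\|_{\infty,2}\le C\rho$. Hence $\pi_\sigma(\bar q+v)$ is feasible, and $|G(U+S_\sigma\pi_\sigma v)(2)|\le Ca^2$.

Because $\|\nabla\omega\|\le C\rho^{-1/2}$, estimate (3.6) allows $\eta=C\rho^{1/2}$ in Lemma 5.4. We obtain

$$(\zeta,|\bar v|)_I+|G(\bar u_\sigma)(2)|+\|\bar v\|_I^2\le Ca^2. \tag{5.10}$$

(iii) *The optimizer changes the slope of the constraint function.* By (3.6) and (5.10), $|G(S_\sigma\bar v-S\bar v)|\le Ca^2$ at every node. From (5.9), (5.10), and $G(\bar u_\sigma)(t')\le0$, we infer

$$G(S\bar v)(2)-G(S\bar v)(t')\ge a(t'-2)-Ca^2.$$

For $s\in[\frac54,\frac32]$, estimates (2.6) and (5.10) now give

$$a(t'-2)-Ca^2\le\big(S\bar v(s),(e^{-(2-s)A}-e^{-(t'-s)A})\omega\big)\le C(t'-2)\|S\bar v(s)\|.$$

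As $a\le\kappa(t'-2)$, it follows that $C\|S\bar v(s)\|\ge a(1-C\kappa)$. We fix $\kappa$ with $C\kappa\le\frac12$, integrate over $s$, and apply (5.2). ∎

*Proof of Theorem 5.2.* Part (a) is Lemma 5.5 with $(\xi^0,w^0)=0$.

For (b), Theorem 4.2 shows that for large $i$, the zero control satisfies the discrete state constraints strictly throughout $\mathcal B$. Problem (3.2) is then a strictly convex finite-dimensional program on a compact box with a Slater point. Its solution therefore depends continuously on $(\xi,w)$, and so does $\bar u$. For large $m$, the sets

$$\big\{(\xi,w)\in\mathcal B:\ \|\bar u-\bar u_{\sigma_i}\|_I>\epsilon_ir_{\sigma_i}\text{ for some }i\ge m\big\}$$

are thus open. They are dense by Lemma 5.5. Baire's theorem provides a point in their intersection. ∎

### 5.4. The upper bound.

*Proof of Theorem 5.3.* We use comparison with feasible points in the manner of Falk [9] and Meyer [16]. For all $q\in Q_{\rm ad}$, Theorem 4.2 gives

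$$\|u(q)-u_\sigma(q)\|_{\infty,2}+|J(q)-J_\sigma(q)|\le C\varepsilon_\sigma.$$

Together with (3.5), this yields $\|u_\sigma(\pi_\sigma\bar q)-\bar u\|_{\infty,2}\le C\varepsilon_\sigma$ and $G(u_\sigma(\pi_\sigma\tilde q))\le b-b_0/2$.

Let $\theta$ be a sufficiently large fixed multiple of $\varepsilon_\sigma$. Then

$$p:=(1-\theta)\bar q_\sigma+\theta\tilde q\qquad\text{and}\qquad p_\sigma:=(1-\theta)\pi_\sigma\bar q+\theta\pi_\sigma\tilde q$$

are feasible for (1.1) and (3.2), respectively. Using $\|\pi_\sigma\bar q\|_I\le\|\bar q\|_I$, we find

$$J(p)\le J_\sigma(\bar q_\sigma)+C\varepsilon_\sigma\le J_\sigma(p_\sigma)+C\varepsilon_\sigma\le J(\bar q)+C\varepsilon_\sigma.$$

Optimality of $\bar q$ gives $J(p)-J(\bar q)\ge\frac\alpha2\|p-\bar q\|_I^2$. Hence $\|\bar q-\bar q_\sigma\|_I\le C\varepsilon_\sigma^{1/2}$. The bound for the state follows from (3.3) and the boundedness of $S$. ∎

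*Remark 5.6.* The loss of accuracy does not come from discretizing the control. The proofs of Theorems 5.1 and 5.2(a) remain valid when $Q_\sigma=L^2(I;H)$ and $\pi_\sigma$ is the identity. Strict complementarity also holds almost everywhere in Theorem 5.1, since $\zeta>0$ on $(1,3)\times\Omega$ and $\mu>0$ on $(2,3]$. What fails is the independence of the active constraints: during contact, the control lies on its bound in all of $\Omega$.

*Remark 5.7.* The lower bounds are asymptotic and use a nonzero source $f$. They do not cover the range $\Theta^{-1}<k/h^2<\Theta$, where the two terms of $d_\lambda$ can cancel. We do not know whether the factor $(\ln|\ln h|)^{1/2}$ in (1.5) is needed.
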